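# Relay Elimination and Terminal Cut Counting for Undirected Networks with Independent Edge Failures

Claude

*Autonomous unpublished manuscript*

**Abstract**

When every vertex of a network is a terminal, its failures have a simple structure: breaking into many pieces is very unlikely, and only polynomially many cuts are nearly as likely as the weakest one. These facts underlie Lomonosov's turnip and Karger's approximation scheme. Non-terminal (relay) vertices can create exponentially many minimum edge cuts, and can make the turnip inefficient. We ask whether they can also destroy the structure seen from the terminals, and show that they cannot. Consider an undirected network with $k$ terminals, perfect vertices, independent edge failures and any number of relays. For every partition of the terminals, the probability that all blocks are separated from each other is at most the cube root of the product of their individual separation probabilities. If $\theta$ is the largest separation probability of a bipartition of the terminals, then fewer than $2k^{6\alpha}$ bipartitions have separation probability at least $\theta^\alpha$, for every $\alpha\geqslant1$. For networks whose relays induce a graph of bounded treewidth, we deduce a fully polynomial randomized approximation scheme for the unreliability, and a deterministic scheme when the unreliability is at most $(6k)^{-10}$.

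*Keywords:* Terminal Network Reliability, Lomonosov's Turnip, Cut Counting, Correlation Inequalities, Rare Events

## 1. Introduction

Many vertices of a communication or transport network serve only to carry traffic between the vertices that must stay connected. We study their effect in the model used by Vaisman, Kroese and Gertsbakh [1]. A network $G=G(V,E,W)$ is a finite undirected graph with a set $W\subseteq V$ of $k\geqslant2$ terminals. We call the other vertices *relays*. Vertices are perfect, and each edge $e$ is independently *down* with probability $q_e$ and *up* with probability $p_e=1-q_e$. The unreliability $\bar r$ is the probability that the up edges do not connect $W$.

Computing $\bar r$ is #P-hard [2]. Feng, Fu and Guo [3] recently proved that approximating it is #BIS-hard, already for $k=2$. Without relays, Karger [4] gave a fully polynomial randomized approximation scheme (FPRAS). See also Lomonosov [5], the almost-linear algorithm in [6], and the extension to hypergraphs in [7]. Karger's scheme tolerates relays if the smallest edge cut separating two terminals is within a constant factor of the global minimum cut. Exact algorithms are available when the whole graph has bounded treewidth [8].

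Two structural facts explain why networks without relays are tractable. First, the turnip process [9] leaves a state with $m$ components at a rate of at least $m/2$ times the minimum cut, so fragmentation is unlikely [10]. Second, only $k^{O(\alpha)}$ cuts are within a factor $\alpha$ of the minimum [11].

Our starting point is the network $\mathfrak S(n)$, on which the turnip was shown in [1] to be inefficient. Its $n$ relays create $2^n$ minimum edge cuts between its two terminals. To the terminals, however, all these cuts are the same failure. This suggests a question that we have not found in the literature: *can relays make failures complicated as seen from the terminals?* For instance, can they make shattering about as likely as breaking in two, or make exponentially many bipartitions of $W$ about equally dangerous?

We prove that they cannot. For a partition $\pi$ of $W$, let $g(\pi)$ be the probability that no up path joins different blocks. Write $g(S)$ for the bipartition $\{S,W\setminus S\}$, which we call a *terminal cut*, and let $\theta$ be the largest such probability. For connected $G$ and arbitrary $q_e\in(0,1)$, we obtain the following, with no dependence on the number of relays.

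1. Every partition satisfies $g(\pi)^3\leqslant\prod_{S\in\pi}g(S)$. If it has at least three blocks, then $g(\pi)\leqslant\theta^{5/4}$ (Theorem 3.1).
2. There exists a network on $W$ alone in which each terminal cut $S$ fails with probability between $g(S)$ and $\theta^{1/6}$ (Corollary 3.2).
3. For every $\alpha\geqslant1$, fewer than $2k^{6\alpha}$ terminal cuts satisfy $g(S)\geqslant\theta^\alpha$ (Corollary 3.3).

As an application, we obtain an FPRAS when the relays induce a graph of bounded treewidth, and a deterministic scheme if also $\theta\leqslant(6k)^{-10}$ (Theorem 4.1). Edges at terminals are unrestricted. The class therefore contains all networks without relays, and also $\mathfrak S(n)$ with arbitrary failure probabilities.

If $g(S)$ is replaced by the failure probability of the single most likely edge cut separating $S$, then statements 1–3 are classical, with better constants. The last two follow from Mader's splitting-off theorem [12] and [11]. That replacement can change the logarithm of the probability by an unbounded factor; see Example 2.1. For the true probabilities, the closest work is by Gladkov and Zimin [13] and Gladkov [14], who showed that unreliable edges cannot imitate an unreliable vertex. For three blocks, [14, Lemma 1.2] gives $g(\pi)\leqslant(1/2+o(1))\theta$ as $\theta\to0$. This is the best earlier bound known to us, and statement 1 replaces its constant-factor gain by a power of $\theta$.

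Section 2 relates the question to the turnip. Section 3 proves the structural results, and Section 4 turns them into a splitting algorithm. Section 5 tests the constants and assumptions on three models, and Section 6 lists open questions. Two entropy lemmas are proved in Appendix A.

## 2. The Turnip and Its Rates

Throughout, $G$ is connected and loopless, parallel edges are allowed, and $0<q_e<1$. For estimating $\bar r$ this loses nothing, since edges with $q_e=0$ can be contracted and edges with $q_e=1$ deleted.

Let $\mathcal C$ be the set of the $2^{k-1}-1$ terminal cuts. We name a cut by either of its sides, and put $g(\emptyset)=g(W)=1$. Define

$$
f=-\ln g,\qquad \theta=\max_{S\in\mathcal C}g(S),\qquad c=-\ln\theta .
$$

Then $0<c<\infty$ and $\theta\leqslant\bar r$.

In the evolution process of [1, 9], edge $e$ is born at an exponential time with rate $\lambda(e)=-\ln q_e$. The edges born by time $1$ are the up edges. The turnip records the successive partitions into components. It returns the conditional probability, given this trajectory, that $W$ is still disconnected at time $1$.

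Suppose that $W=V$. Then $f(\pi)$ is the total rate of the edges between blocks, which is the rate at which the turnip leaves $\pi$. Each such edge touches two blocks, so

$$
f(\pi)=\frac12\sum_{S\in\pi}f(S)\geqslant\frac{|\pi|\,c}{2},\qquad |\pi|\geqslant2. \tag{1}
$$

This is the comparison used in [10]. Along any trajectory, the number of components falls at least as fast as a population of $k$ individuals, each dying at rate $c/2$. The turnip's output is thus at most $\binom k2\mathrm e^{-c}\leqslant\binom k2\bar r$, and its squared coefficient of variation is at most $\binom k2$.

With relays, $f$ is no longer a sum over edges.

**Example 2.1 (The network $\mathfrak S(n)$).** Two terminals are joined by one edge and by $n$ disjoint paths of length two, and every edge is up with probability $p$. Then

$$
\theta=\bar r=(1-p)(1-p^2)^n .
$$

Each of the $2^n$ minimal edge cuts between the terminals fails with probability $(1-p)^{n+1}$. For $p=n^{-1/4}$ we get $c\sim n^{1/2}$, while each of these cuts has total rate asymptotic to $n^{3/4}$. So even in a highly reliable network, minimum edge cuts do not determine $f$ within a constant factor.

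## 3. Eliminating the Relays

### 3.1. Separating Many Blocks

We first show that the lower bound in (1) survives, with a smaller constant.

**Theorem 3.1 (The turnip inequality with relays).** *For every network and every partition $\pi=\{S_1,\ldots,S_m\}$ of $W$ with $m\geqslant2$,*

$$
f(\pi)\geqslant\kappa_m\sum_{i=1}^m f(S_i),\qquad\text{where}\quad \kappa_m=\frac{2m-1}{6(m-1)}>\frac13 . \tag{2}
$$

*In particular, $g(\pi)\leqslant\theta^{5/4}$ whenever $m\geqslant3$.*

The inequality resembles Shearer's lemma [15], but the edges relevant to each block are random. We measure relative entropy along a cluster exploration, as Dewan and Muirhead [16] do, and average over a random order, as in Radhakrishnan [17].

We use the function

$$
\Psi_e(a,b)=p_ea\ln\frac{a}{a+b}+(q_ea+b)\ln\frac{q_ea+b}{q_e(a+b)},\qquad a,b\geqslant0,
$$

where a term with zero coefficient is zero. By Lemma A.1, it is convex and subadditive, and $\Psi_e(a,sb)\geqslant s^2\Psi_e(a,b)$ for $0\leqslant s\leqslant1$.

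**Proof:** Contract each $S_i$ to a vertex $v_i$ and delete loops. Let $C_i$ be the vertex set of the up component of $v_i$. Let $D_i$ be the event that $C_i$ contains no other $v_j$, and put $D=\bigcap_iD_i$. Then $\mathbb P(D_i)=g(S_i)$ and $\mathbb P(D)=g(\pi)$. Write $\mathbb Q=\mathbb P(\,\cdot\mid D)$.

**1. Explorations.** Fix an order of the edges. Exploration $i$ starts with only $v_i$ reached. It repeatedly examines the first unexamined edge with a reached endpoint. If that edge is up, both endpoints become reached. The exploration stops when no such edge remains. Its final record $\xi_i$ gives the states of exactly those edges that touch $C_i$.

Let $\mathcal H_i$ be the set of unfinished histories of this exploration. For $h\in\mathcal H_i$, let $[h]$ be the event that $h$ occurs. Let $e=e(h)$ be the next edge, written $e=xy$ with $x$ reached. Define

$$
a_h=\mathbb Q\Big([h],\ y\notin\bigcup_{j\ne i}C_j\Big),\qquad
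b_{h,j}=\mathbb Q\big([h],\ y\in C_j\big),\qquad b_h=\sum_{j\ne i}b_{h,j}.
$$

The components $C_j$ are disjoint on $D$, so $\mathbb Q([h])=a_h+b_h$.

We claim that every event $R$ determined by $(\xi_j)_{j\neq i}$ satisfies

$$
\mathbb Q\big(R\cap[h],\ e\text{ up}\big)=p_e\,\mathbb Q\Big(R\cap[h],\ y\notin\bigcup_{j\ne i}C_j\Big). \tag{3}
$$

Let $F=D\cap R\cap[h]\cap\{y\notin\bigcup_{j\ne i}C_j\}$. On $F$, the edge $e$ touches no $C_j$ with $j\neq i$. Changing its state therefore leaves the records $(\xi_j)_{j\ne i}$ unchanged. These records determine $R$, the condition on $y$, and $D=\bigcap_{j\ne i}D_j$. The event $[h]$ does not involve $e$ either. Hence $F$ is independent of the state of $e$ under $\mathbb P$. Moreover, on $D\cap[h]$, if $e$ is up then $y$ lies in $C_i$ and in no other $C_j$. This proves (3).

**2. One exploration alone.** Apply the chain rule of Lemma A.1(c) to exploration $i$, using (3) with $R$ the whole space. This gives

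$$
\sum_{h\in\mathcal H_i}\Psi_{e(h)}(a_h,b_h)
=\sum_z\mathbb Q(\xi_i=z)\ln\frac{\mathbb Q(\xi_i=z)}{\mathbb P(\xi_i=z)}
\geqslant f(S_i). \tag{4}
$$

The last step is Jensen's inequality: $\mathbb Q$ charges only records that imply $D_i$, and their total $\mathbb P$-probability is $g(S_i)$.

**3. All explorations in sequence.** Fix an order of $\{1,\ldots,m\}$ and run the explorations in that order. When an exploration needs an edge examined earlier, it reuses the known state. The resulting decision tree determines $D$. At every leaf contained in $D$, the likelihood ratio of $\mathbb Q$ to $\mathbb P$ is $1/\mathbb P(D)$. The relative entropy of the leaf distributions is therefore exactly $f(\pi)$.

Let $R$ range over the events specifying the records of all explorations before $i$. The inner nodes in phase $i$ correspond to the pairs $(R,h)$ such that $R\cap[h]\ne\emptyset$ and $e(h)$ touches no earlier component. For every pair $(R,h)$, put

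$$
a_{R,h}=\mathbb Q\Big(R\cap[h],\ y\notin\bigcup_{j\ne i}C_j\Big),\qquad
b_{R,h}=\mathbb Q\Big(R\cap[h],\ y\in\bigcup_{j\text{ after }i}C_j\Big).
$$

If the pair is a node, its $\mathbb Q$-probability is $a_{R,h}+b_{R,h}$. By (3), the probability of reaching it and finding $e$ up is $p_ea_{R,h}$.

If the pair is not a node, both numbers vanish. Indeed, on $D\cap R\cap[h]$ we have $x\in C_i$, so an endpoint of $e$ in an earlier component must be $y$.

The chain rule, followed by subadditivity in the sum over $R$, now yields

$$
f(\pi)=\sum_{i}\sum_{h\in\mathcal H_i}\sum_R\Psi_{e(h)}(a_{R,h},b_{R,h})
\geqslant\sum_i\sum_{h\in\mathcal H_i}\Psi_{e(h)}\Big(a_h,\sum_{j\text{ after }i}b_{h,j}\Big). \tag{5}
$$

**4. A random order.** The numbers $a_h$ and $b_{h,j}$ do not depend on the order. Choose the order uniformly at random. The number $l$ of indices after $i$ is uniform on $\{0,\ldots,m-1\}$. Given $l$, each $j\neq i$ comes after $i$ with probability $l/(m-1)$. By convexity, the conditional expectation of the term for $h$ on the right of (5) is at least

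$$
\Psi_{e(h)}\Big(a_h,\frac{l}{m-1}\,b_h\Big)\geqslant\Big(\frac l{m-1}\Big)^2\Psi_{e(h)}(a_h,b_h).
$$

The mean of $(l/(m-1))^2$ is $\kappa_m$. Averaging (5) and applying (4) proves (2).

Finally,

$$
m\kappa_m-\frac{m+2}{4}=\frac{(m-2)(m-3)}{12(m-1)}\geqslant0 . \tag{6}
$$

Thus $f(\pi)\geqslant m\kappa_mc\geqslant5c/4$ for $m\geqslant3$. ∎

It follows that a sufficiently reliable network, when it fails, nearly always divides its terminals into exactly two groups.

**Corollary 3.1 (Fragmentation).** *Let $M$ be the number of up components containing a terminal. Then*

$$
\mathbb P(M\geqslant m)\leqslant\binom km\bar r^{\,m\kappa_m},\qquad 2\leqslant m\leqslant k .
$$

*If $\bar r\leqslant k^{-4}$, then also*

$$
\bar r\leqslant\sum_{S\in\mathcal C}g(S)\leqslant\big(1+k^3\bar r^{1/4}\big)\,\bar r .
$$

**Proof:** Choose $m$ terminals and regard all other vertices as relays. Each chosen terminal is separated from the other chosen ones with probability at most $\bar r$. By Theorem 3.1, they lie in $m$ different components with probability at most $\bar r^{\,m\kappa_m}$. A union bound gives the first claim.

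Exactly $2^{M-1}-1$ terminal cuts fail. Using (6) and $k\bar r^{1/4}\leqslant1$, we obtain

$$
0\leqslant\sum_{S\in\mathcal C}g(S)-\bar r=\sum_{m\geqslant3}2^{m-2}\,\mathbb P(M\geqslant m)
\leqslant k^3\bar r^{5/4}\sum_{m\geqslant3}\frac{2^{m-2}}{m!}.
$$

The last sum equals $(\mathrm e^2-5)/4<1$. ∎

### 3.2. A Random Tree on the Terminals

Let $T$ be a spanning tree of the complete graph on $W$. Write $T(\pi)$ for the set of its edges joining different blocks of $\pi$, and $T(S)$ when $\pi$ is the cut $S$. Our main theorem is a counterpart of fractional tree packing [18] for separation probabilities.

**Theorem 3.2 (Tree packing).** *For every network there is a random spanning tree $T$ of the complete graph on $W$ such that*

$$
\mathbb E\,|T(S)|\leqslant\frac{6f(S)}c\qquad\text{for all }S\in\mathcal C .
$$

To prove it, we convert any list of cuts into a chain of partitions of no greater total cost. The construction grows balls around the terminals, as in primal–dual Steiner tree algorithms [19], but uses random edge lengths. It also gives submodularity of $f$, an inequality of the type proved by van den Berg and Kahn [20], which we need only in Section 4.

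**Lemma 3.1 (From cuts to partitions).**

*(a) Let $S_1,\ldots,S_t$ be terminal cuts, possibly repeated, and let $d(u,v)$ be the number of them separating $u$ from $v$. Let $\pi_\rho$ be the partition of $W$ into the components of the graph with edges $\{uv:d(u,v)\leqslant2\rho\}$. Then*

$$
\sum_{\rho=0}^{t-1}f(\pi_\rho)\leqslant\sum_{j=1}^tf(S_j).
$$

*(b) For all $S_1,S_2\subseteq W$, we have $f(S_1\cap S_2)+f(S_1\cup S_2)\leqslant f(S_1)+f(S_2)$.*

**Proof:** We transform $t$ input configurations $\omega_1,\ldots,\omega_t$ into $t$ output configurations $\eta_0,\ldots,\eta_{t-1}$ and apply Lemma A.2.

Give edge $e$ the length $\ell(e)$, the number of inputs in which it is down. For fixed nonnegative integers $\varphi(w)$, $w\in W$, put

$$
\delta(x)=\min_{w\in W}\{\varphi(w)+\operatorname{dist}_\ell(w,x)\}.
$$

Dijkstra's algorithm, with fixed tie-breaking, settles the vertices in nondecreasing order of $\delta$. It finds the next vertex $x$, and the value $\delta(x)$, using only edges incident to vertices settled earlier.

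When $x$ is settled, process its unprocessed edges one at a time. For each, list the outputs in the order $\delta(x),\delta(x)+1,\ldots,t-1$, followed by all remaining indices. (The first part is empty if $\delta(x)\geqslant t$.) Then read $\ell(e)$, and make $e$ down in exactly the first $\ell(e)$ outputs. Both the edge and the list are chosen before $e$ is read, as Lemma A.2 requires.

Each edge is processed from an endpoint with the smaller value of $\delta$. Hence, for $e=xy$ with $\delta(x)\leqslant\delta(y)$,

$$
\delta(x)\leqslant\rho\ \text{ and }\ e\text{ up in }\eta_\rho
\quad\Longrightarrow\quad \delta(y)\leqslant\delta(x)+\ell(e)\leqslant\rho . \tag{7}
$$

In particular, no up path of $\eta_\rho$ leaves the set $\{\delta\leqslant\rho\}$.

Suppose now that each $\omega_j$ separates $S_j$ from $W\setminus S_j$. A walk between terminals $u$ and $v$ contains a down edge of $\omega_j$ for every $j$ such that $S_j$ separates them. Therefore

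$$
\operatorname{dist}_\ell(u,v)\geqslant d(u,v). \tag{8}
$$

For (a), take $\varphi=0$. Let $w(x)$ be a terminal nearest to $x$, with $w(x)=x$ for $x\in W$. Consider an up path of $\eta_\rho$ between two terminals. It stays in $\{\delta\leqslant\rho\}$, so by (7) and (8), each of its edges $e=xy$ satisfies

$$
d(w(x),w(y))\leqslant\delta(x)+\ell(e)+\delta(y)\leqslant2\rho .
$$

The ends of the path thus lie in one block of $\pi_\rho$. In other words, $\eta_\rho$ separates all blocks of $\pi_\rho$. Lemma A.2 gives $\prod_jg(S_j)\leqslant\prod_\rho g(\pi_\rho)$.

For (b), take $t=2$, and let $\varphi(w)$ be the number of the sets $S_1,S_2$ that do not contain $w$. Since $|\varphi(u)-\varphi(v)|\leqslant d(u,v)$, inequality (8) gives $\delta=\varphi$ on $W$. By (7), $\eta_0$ separates $S_1\cap S_2$ from the other terminals, and $\eta_1$ does the same for $S_1\cup S_2$. Apply Lemma A.2 again. ∎

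**Proof of Theorem 3.2:** By the minimax theorem, it suffices to find, for each probability vector $(y_S)_{S\in\mathcal C}$, a tree $T$ with

$$
\sum_Sy_S|T(S)|\leqslant\frac6c\sum_Sy_Sf(S).
$$

There are finitely many trees, so by continuity we may assume that $y$ is rational. Clearing denominators gives a list $S_1,\ldots,S_t$ as in Lemma 3.1(a).

Let $T$ be a minimum spanning tree for the lengths $d$. By Kruskal's algorithm, exactly $|\pi_\rho|-1$ of its edges are longer than $2\rho$. An edge of length $d(u,v)$ is longer than $2\rho$ for $\lceil d(u,v)/2\rceil$ values of $\rho\in\{0,\ldots,t-1\}$. Also, Theorem 3.1 gives $|\pi|-1\leqslant3f(\pi)/c$ for every partition, the one-block case being trivial. Consequently,

$$
\sum_{j}|T(S_j)|=\sum_{uv\in T}d(u,v)
\leqslant2\sum_{\rho=0}^{t-1}(|\pi_\rho|-1)
\leqslant\frac6c\sum_{\rho=0}^{t-1}f(\pi_\rho)
\leqslant\frac6c\sum_jf(S_j).\qquad∎
$$

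**Corollary 3.2 (Relay elimination).** *For every network there is a network $H$ with vertex set $W$ whose separation probabilities satisfy*

$$
g(S)\leqslant g_H(S)\leqslant\theta^{1/6}\qquad\text{for all }S\in\mathcal C .
$$

**Proof:** Give the pair $uv$ the birth rate $(c/6)\,\mathbb P(uv\in T)$, omitting pairs of rate zero. Then $-\ln g_H(S)=(c/6)\,\mathbb E|T(S)|$. This is at most $f(S)$ by Theorem 3.2, and at least $c/6$ because $T$ crosses every cut. ∎

Karger [21] used tree packings to count small edge cuts. Theorem 3.2 allows the same step for terminal cuts.

**Corollary 3.3 (Counting terminal cuts and partitions).** *For every network and every $\alpha\geqslant1$, fewer than $2k^{6\alpha}$ terminal cuts satisfy $g(S)\geqslant\theta^\alpha$. Moreover,*

$$
\sum_{\pi:\,|\pi|\geqslant2}(|\pi|-1)!\;g(\pi)^\beta\leqslant1,\qquad\text{where}\quad\beta=\frac{9\ln(6k)}c . \tag{9}
$$

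**Proof:** For a fixed tree, $S\mapsto T(S)$ is a bijection from $\mathcal C$ to the nonempty sets of tree edges. By Theorem 3.2 and Jensen's inequality,

$$
\sum_{S\in\mathcal C}k^{-6f(S)/c}\leqslant\mathbb E\sum_{S\in\mathcal C}k^{-|T(S)|}=(1+1/k)^{k-1}-1<2 .
$$

Each cut with $f(S)\leqslant\alpha c$ contributes at least $k^{-6\alpha}$, which proves the first claim.

For a partition, Theorems 3.2 and 3.1 give

$$
\mathbb E|T(\pi)|=\frac12\sum_{S\in\pi}\mathbb E|T(S)|\leqslant\frac3c\sum_{S\in\pi}f(S)\leqslant\frac{9f(\pi)}c .
$$

Hence $g(\pi)^\beta\leqslant\mathbb E\,(6k)^{-|T(\pi)|}$.

The factor $(|\pi|-1)!$ counts the numberings of the blocks in which a fixed terminal lies in the first block. Fix $T$ and a set $J$ of $j\geqslant1$ of its edges. A numbered partition with $T(\pi)=J$ is determined by the block numbers of the $j$ components of $T-J$ that avoid the fixed terminal. There are at most $(j+1)^j$ choices. Since $(j+1)^j/j!=\prod_{i=1}^j(1+1/i)^i\leqslant\mathrm e^j$, the sum in (9) is at most

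$$
\sum_{j\geqslant1}\binom{k-1}j\frac{(j+1)^j}{(6k)^j}\leqslant\sum_{j\geqslant1}(\mathrm e/6)^j<1.\qquad∎
$$

## 4. Splitting over the Terminals

The Split-Turnip of [1] splits trajectories of edge births. We split partial assignments of terminals instead, and Corollary 3.3 bounds the number that need to be kept. The enumeration follows the branching idea of Vazirani and Yannakakis [22]. Combining cut enumeration with truncated inclusion–exclusion is due to Karger [4].

Number the terminals $w_1,\ldots,w_k$, and represent each cut by the side not containing $w_1$. A *level-$j$ extension* of $Y\subseteq\{w_2,\ldots,w_j\}$ is a set $Y\cup Z$ with $Z\subseteq\{w_{j+1},\ldots,w_k\}$. Let $\mathrm{Ext}_j(Y)$ be such an extension whose value of $g$ is at least one third of the largest possible. Lemma 4.1 shows how to find one when the relay graph has bounded treewidth.

**Algorithm 4.1 (Terminal Splitting).** *The input is a network and an accuracy $\varepsilon\in(0,1)$.*

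1. ***(Initialization)*** Set $\theta_0\leftarrow\max_{2\leqslant j\leqslant k}g(\mathrm{Ext}_j(\{w_j\}))$, $\tau\leftarrow(\varepsilon\theta_0)^{10}$ and $\mathcal W^{(1)}\leftarrow\{\emptyset\}$.
2. ***(Splitting)*** For $j=2,\ldots,k$, split each $Y\in\mathcal W^{(j-1)}$ into $Y$ and $Y\cup\{w_j\}$. Put a resulting set $Y'$ in $\mathcal W^{(j)}$ if $g(\mathrm{Ext}_j(Y'))\geqslant\tau/3$.
3. ***(Cuts)*** Let $\mathcal L$ consist of the cuts given by nonempty $S\in\mathcal W^{(k)}$ with $g(S)\geqslant\tau$. Set $\mathcal P\leftarrow\mathcal L$.
4. ***(Refinement)*** For each member of $\mathcal P$ and each member of $\mathcal L$, form their common refinement $\pi$, and add it to $\mathcal P$ if $g(\pi)\geqslant\tau$. Continue until every pair has been tried.
5. ***(Output)*** Return $\widehat r=\sum_{\pi\in\mathcal P}(-1)^{|\pi|}(|\pi|-1)!\,g(\pi)$.

### 4.1. The Analysis

**Theorem 4.1 (Efficiency).** *Fix an integer $\mathsf{tw}$. Consider networks with rational failure probabilities for which $G-W$ has treewidth at most $\mathsf{tw}$.*

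*(a) If $\theta\leqslant(6k)^{-10}$, and in particular if $\bar r\leqslant(6k)^{-10}$, then Algorithm 4.1 returns $\widehat r$ with $|\widehat r-\bar r|\leqslant\varepsilon\bar r$. It runs in deterministic time polynomial in the input length and $1/\varepsilon$.*

*(b) There is an FPRAS for $\bar r$ on the whole class, with no condition on $\theta$.*

The treewidth assumption is used only in the following lemma.

**Lemma 4.1 (The subroutines).** *For these networks, $g(\pi)$ and $\mathrm{Ext}_j(Y)$ can be computed in deterministic polynomial time.*

**Proof:** Edges between terminals of different blocks must be down, and they contribute a product to $g(\pi)$. Give a relay the label $0$ if it has no up edge to a terminal. Give it the label $i$ if it has such edges and they all lead to block $i$. Otherwise, call it conflicting. These outcomes are independent across relays, and their probabilities are explicit.

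It remains to compute the probability that no relay is conflicting and no up component of $G-W$ contains two different nonzero labels. Find a tree decomposition of $G-W$ [23] and use dynamic programming. A state records how the processed edges partition the current bag, and gives each part the nonzero label of its component, or $0$ if there is none. Merges of different nonzero labels are discarded. Each bag has at most $((\mathsf{tw}+1)(k+1))^{\mathsf{tw}+1}$ states, and all probabilities are rationals of polynomial length.

To find extensions, fix a polynomial-time rule that approximates $f(S)$ within $1/(2k^2)$ by a multiple $f_1(S)$ of $1/(4k^2)$. Put

$$
f_2(S)=f_1(S)+\frac{|S|(k-|S|)}{k^2}.
$$

For distinct $u,v\notin S$, consider

$$
f_2(S\cup\{u\})+f_2(S\cup\{v\})-f_2(S)-f_2(S\cup\{u,v\}).
$$

The contribution of $f$ is nonnegative by Lemma 3.1(b). The quadratic term contributes $2/k^2$, and the four rounding errors total at most $2/k^2$. So $f_2$ is submodular, and it can be minimized over the extensions of $Y$ in polynomial time [24]. Since $|f_2-f|\leqslant1/2$, a minimizer attains the largest value of $g$ within a factor $\mathrm e<3$. ∎

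**Proof of Theorem 4.1:** Every cut is a level-$j$ extension of $\{w_j\}$, where $w_j$ is its first terminal. Hence $\theta/3\leqslant\theta_0\leqslant\theta$. In Steps 1–3 we assume $\theta\leqslant(6k)^{-10}$, so that $\beta\leqslant9/10$ in (9).

**1. Completeness.** If $g(S)\geqslant\tau$, every initial segment of $S$ passes the splitting test. Thus $\mathcal L$ contains all such cuts. Now let $\pi=\{S_1,\ldots,S_m\}$ have $m\geqslant2$ and $g(\pi)\geqslant\tau$. Coarsening cannot decrease $g$. So every cut $S_i$ is in $\mathcal L$, and refining by these cuts one after another reaches $\pi$ without rejection. Therefore

$$
\mathcal P=\{\pi:|\pi|\geqslant2,\ g(\pi)\geqslant\tau\}.
$$

**2. Accuracy.** The number $g(\pi)$ is the probability that the partition of $W$ into up components refines $\pi$. The Möbius function of the partition lattice, from $\pi$ to the one-block partition, is $(-1)^{|\pi|-1}(|\pi|-1)!$; see [25]. Inversion gives

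$$
\bar r=\sum_{\pi:\,|\pi|\geqslant2}(-1)^{|\pi|}(|\pi|-1)!\,g(\pi).
$$

Each omitted partition satisfies $g(\pi)\leqslant\tau^{1-\beta}g(\pi)^\beta$. By (9),

$$
|\widehat r-\bar r|\leqslant\tau^{1-\beta}\leqslant\tau^{1/10}=\varepsilon\theta_0\leqslant\varepsilon\bar r .
$$

**3. Budget.** By (9), at most $z^{-\beta}$ partitions with two or more blocks have $g(\pi)\geqslant z$. Distinct members of $\mathcal W^{(j)}$ have distinct extensions. The chosen extension of each is either empty or a cut with $g\geqslant\tau/3$. Using $\theta^{-\beta}=(6k)^9$, we see that $\mathcal W^{(j)}$, $\mathcal L$ and $\mathcal P$ all have size at most

$$
1+(3/\tau)^\beta\leqslant1+3^{10}(6k)^{90}\varepsilon^{-9}.
$$

Together with Lemma 4.1, this proves (a).

**4. The remaining networks.** For (b), first compute $\theta_0$. If $3\theta_0\leqslant(6k)^{-10}$, part (a) applies. Otherwise $\bar r>(6k)^{-10}/3$. By Chebyshev's inequality, $O(k^{10}\varepsilon^{-2})$ crude Monte Carlo samples then give relative error at most $\varepsilon$ with probability at least $3/4$. ∎

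**Remark 4.1 (Computational cost).** The exponents above are large and have not been optimized. Theorem 4.1 is a complexity result, and we make no claim about practical running times.

## 5. Test Models

Three exactly solvable models show how far the structural results can be improved.

### 5.1. Model 1: a three-terminal version of $\mathfrak S(n)$

Join each of $n$ relays to each of three terminals, with $p=1/5$ on all edges. Let $\pi$ be the partition into singletons $S_1,S_2,S_3$. The relays act independently, so

$$
g(\pi)=(1-3p^2+2p^3)^n=0.896^n,\qquad g(S_i)=(1-2p^2+p^3)^n=0.928^n .
$$

Since $0.896^2>0.8>0.928^3$, the ratio $g(\pi)/\prod_ig(S_i)^{1/2}$ grows exponentially in $n$. Thus the constant $1/2$ of (1) cannot be kept in Theorem 3.1, even at the price of a constant factor in the probability.

### 5.2. Model 2: the cycle

Take a cycle on $k$ terminals, with equal failure probabilities and no relays. For a positive integer $\alpha$, exactly $\binom k{2\alpha}$ cuts have $g(S)=\theta^\alpha$. So the exponent in Corollary 3.3 must be linear in $\alpha$, and its best coefficient lies between $2$ and $6$.

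### 5.3. Model 3: an unreliable hub

We now leave our model. Join all terminals by perfect edges to one relay, which itself fails with probability $\theta$. Then $g(\pi)=\theta$ for every partition with at least two blocks, and all $2^{k-1}-1$ terminal cuts are most likely. Theorem 3.1 fails for $k\geqslant3$, and the counting bound fails for large $k$. The assumption of perfect vertices is therefore essential. For the same reason, the results do not extend to hypergraphs of unbounded rank.

## 6. Concluding Remarks

In an undirected network with perfect vertices and independent edge failures, relays can make a single separation probability hard to estimate. We have shown that they cannot destroy the classical structure among these probabilities. The turnip inequality, tree packing and polynomial cut counting all persist, with constant-factor losses in the exponents.

We have not determined the best constants. Model 1 shows that some loss is necessary in Theorem 3.1, but we do not know whether the exponent $1/6$ in Corollary 3.2 can be replaced by $1$. Our construction of the relay-free network $H$ uses the minimax theorem. A fast construction would allow the turnip on $H$ to serve as a generator of likely terminal cuts of $G$.

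## Appendix A. Relative Entropy and Rearrangement

A decision tree examines edges one at a time, never repeats an edge, and chooses the next edge from the states already seen. We identify each node with the event that it is reached.

**Lemma A.1 (The cost of one edge).**

*(a) The function $\Psi_e$ is convex and subadditive on $[0,\infty)^2$.*

*(b) For $0\leqslant s\leqslant1$, we have $\Psi_e(a,sb)\geqslant s^2\Psi_e(a,b)$.*

*(c) Let $\mathbb Q$ be a probability measure on configurations. Suppose that each inner node $h$ of a decision tree, with next edge $e(h)$, has numbers $a_h,b_h\geqslant0$ such that $\mathbb Q(h)=a_h+b_h$ and $\mathbb Q(h,\ e(h)\text{ up})=p_{e(h)}a_h$. Then*

$$
\sum_{\text{leaves }z}\mathbb Q(z)\ln\frac{\mathbb Q(z)}{\mathbb P(z)}=\sum_{\text{inner nodes }h}\Psi_{e(h)}(a_h,b_h).
$$

**Proof:** (a) Each term of $\Psi_e$ is the jointly convex function $u\ln(u/v)$ evaluated at linear functions of $(a,b)$. Since $\Psi_e$ is also homogeneous of degree one, it is subadditive.

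(b) If $a=0$, then $\Psi_e(0,b)=b\ln(1/q_e)$ and the claim is clear. If $a>0$, differentiation gives

$$
\Psi_e(a,b)=\int_0^b\psi(u)\,\mathrm du,\qquad\psi(u)=\ln\frac{q_ea+u}{q_e(a+u)} .
$$

Here $\psi(0)=0$ and $\psi''(u)=(a+u)^{-2}-(q_ea+u)^{-2}\leqslant0$, so $\psi(su)\geqslant s\psi(u)$. Hence

$$
\Psi_e(a,sb)=s\int_0^b\psi(su)\,\mathrm du\geqslant s^2\Psi_e(a,b).
$$

(c) Write $\mathbb Q(z)/\mathbb P(z)$ as a product of ratios of conditional probabilities along the path to $z$. Take logarithms and collect the terms belonging to each node $h$. Its up and down branches give the two terms of $\Psi_{e(h)}(a_h,b_h)$. ∎

The next tool is a decision-tree form of the inequality of Rinott and Saks [26] and Aharoni and Keich [27]. Decision trees that exchange edge states between configurations appear in [13, 14]. The proof uses the method of entropy and monotone coupling, as in [28].

Consider a deterministic procedure that turns $t$ input configurations into $t$ output configurations, processing every edge once. At each step it chooses an unprocessed edge $e$ and an ordering of the outputs, using only the input states of edges already processed. It then reads the number $\ell$ of inputs in which $e$ is down. It makes $e$ down in the first $\ell$ outputs of the ordering, and up in the others.

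**Lemma A.2 (Adaptive sorting).** *Let $A_1,\ldots,A_t,B_1,\ldots,B_t$ be events. Suppose that whenever input $j$ lies in $A_j$ for all $j$, output $j$ lies in $B_j$ for all $j$. Then*

$$
\prod_{j=1}^t\mathbb P(A_j)\leqslant\prod_{j=1}^t\mathbb P(B_j).
$$

**Proof:** We may assume that every $\mathbb P(A_j)>0$. Generate the inputs while the procedure runs. When it selects $e$, let $s_j$ be the probability that $e$ is down, conditioned on $A_j$ and on the states generated so far in input $j$. Draw one fresh uniform variable $U$ on $(0,1)$, and make $e$ down in input $j$ exactly when $U\leqslant s_j$. Almost surely, every input ends in its $A_j$, so every output ends in its $B_j$.

Put

$$
K_e(s)=s\ln\frac s{q_e}+(1-s)\ln\frac{1-s}{p_e}.
$$

The likelihood ratio of a step in input $j$ is $s_j/q_e$ or $(1-s_j)/p_e$, according to the outcome. By Bayes' formula, it is also the factor by which the conditional $\mathbb P$-probability of $A_j$ changes. These factors multiply to $1/\mathbb P(A_j)$. Taking logarithms and expectations gives

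$$
-\ln\mathbb P(A_j)=\mathbb E\sum_{\text{steps}}K_e(s_j). \tag{A.1}
$$

The output in position $i$ of the ordering has $e$ down exactly when $U$ is at most the $i$th largest of $s_1,\ldots,s_t$. Let $s'_j$ be the probability, given the whole past, that $e$ is down in output $j$. Then $(s'_j)$ is a permutation of $(s_j)$.

For output $j$, let $L_j$ be the running product of the ratios $s'_j/q_e$ or $(1-s'_j)/p_e$, according to the outcomes. Let $X_j$ be the $\mathbb P$-probability of $B_j$ given the states written so far in that output. Then $X_j/L_j$ is a supermartingale. Indeed, in the one-step expectation the weights $s'_j$ and $1-s'_j$ cancel and leave $q_e$ and $p_e$. An outcome of probability zero only removes a nonnegative term.

This supermartingale starts at $\mathbb P(B_j)$, and $X_j=1$ at the end. For the final value of $L_j$, Jensen's inequality therefore gives

$$
-\ln\mathbb P(B_j)\leqslant-\ln\mathbb E(1/L_j)\leqslant\mathbb E\ln L_j=\mathbb E\sum_{\text{steps}}K_e(s'_j). \tag{A.2}
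$$

Summed over $j$, the right-hand sides of (A.1) and (A.2) are equal. ∎
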